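\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{mathtools}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\hDel}{\hat{\Delta}}
\newcommand{\hPhi}{\hat{\Phi}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\col}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\QED}{\QEDopen}

\title{\LARGE \bf
A Short Proof of the Data Informativity Theorem\\
for Quadratic Stabilization under Data Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
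Kaminaga and Sasahara gave a linear matrix inequality (LMI) that certifies
data informativity for quadratic stabilization when the data is perturbed
within a subspace by noise from a matrix ellipsoid.
They showed that the LMI is also necessary if the ellipsoid is bounded or the
subspace contains all successor-state directions.
Their proof first recovers the geometry of the admissible system set and then
invokes an earlier matrix S-lemma.
We prove the same theorem with neither step.
One family of rank-one updates of an admissible system reduces the problem to
vectors, and the multiplier is then the maximum of a ratio of two quadratic
forms.
Only linear algebra and compactness are used, and no form of the S-lemma is
assumed.
The argument also shows that the condition on the subspace can be weakened:
it suffices that the perturbation enters the data equation of at least one
admissible system.
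\end{abstract}

\section{INTRODUCTION}
A record of inputs and states is \emph{informative} for a control objective if
one controller achieves the objective for every system that could have
produced the record~\cite{vW20}.
When the noise obeys a quadratic matrix inequality (QMI), informativity for
quadratic stabilization can often be decided by a linear matrix inequality
(LMI).
Such tests are known for system noise~\cite{vW22,vW23,BDT22} and, under a
signal-to-noise assumption, for energy-bounded measurement noise~\cite{BLDM24}.
Kaminaga and Sasahara~\cite{KS24} merged the two settings into one model,
called \emph{data perturbation}.
For a noise set given by a matrix ellipsoid, their main
theorem~\cite[Thm.~13]{KS24} provides an LMI that is sufficient for
informativity, and necessary under a structural condition on the perturbation.

The difficulty lies in necessity.
The admissible system set need not be convex, so the matrix S-lemma
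of~\cite{vW23} does not apply directly.
In~\cite{KS24}, a sequence of contradiction arguments shows that informativity
forces this set to be a matrix ellipsoid, after which the matrix S-lemma is
invoked.
The journal version~\cite{KS26} takes the same route, and we know of no other.
A complete proof along this route includes the proof of the matrix S-lemma,
which in turn rests on the classical S-lemma and Finsler's lemma.

This paper gives a direct proof in which the shape of the admissible system set
plays no role.
We start from one solution of the QMI and move it along a rank-one direction
determined by a given vector.
A three-term identity shows that the solution either moves until its graph
contains that vector, or can move forever.
This alternative turns the matrix problem into a statement about two quadratic
forms, and one maximization then yields the multiplier.
Unbounded system sets and noise-free data need no separate treatment.

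There are two contributions.
The first is a self-contained proof of the main theorem of~\cite{KS24} under its
original hypotheses (Theorem~\ref{thm:main}), including both theorems on which
it is built there (Theorems~\ref{thm:set} and~\ref{thm:slem}).
The second is a by-product: for the same class of noise sets, the LMI is
necessary as soon as the perturbation enters the data equation of one
admissible system (Proposition~\ref{prop:weak}).

Sec.~\ref{sec:pre} recalls QMIs and relates our argument to earlier ones.
Sec.~\ref{sec:main} states the problem and contains the proofs.
Sec.~\ref{sec:conclusion} concludes.

\subsection*{Notation}
We write $\Sym^n$ for the real symmetric $n\times n$ matrices, $H^\dagger$ for
the pseudo-inverse of $H$, and $\norm{\cdot}$ for the Euclidean norm.
The symbols $\succ$ and $\succeq$ refer to the definite and semidefinite
orders.
The quadratic form of a symmetric matrix $H$ is $H[v]\coloneqq v^\top Hv$.

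\section{PRELIMINARIES}\label{sec:pre}
\subsection{Quadratic Matrix Inequalities}
A matrix $H\in\Sym^{q+r}$ is partitioned into blocks $H_{ij}$ with
$H_{11}\in\Sym^q$.
The \emph{upper block} of a vector in $\R^{q+r}$ consists of its first $q$
entries.
A \emph{graph matrix} is a matrix $J=[I_q\ Z^\top]^\top$ with
$Z\in\R^{r\times q}$, and a QMI is an inequality $J^\top HJ\succeq0$ in such a
$J$.
Following~\cite{vW23,KS24}, we write $H\in\Pi_{q,r}$, and call the solution set
a \emph{matrix ellipsoid}, if
\begin{equation}\label{eq:concave}
  H_{22}\preceq0,\qquad \ker H_{22}\subseteq\ker H_{12},
\end{equation}
and $H|H_{22}\coloneqq H_{11}-H_{12}H_{22}^\dagger H_{21}\succeq0$.

If \eqref{eq:concave} holds and $k$ has zero upper block, then
\begin{equation}\label{eq:vertical}
  H[k]\geq0\ \Rightarrow\ Hk=0.
\end{equation}
Indeed, the lower block $y$ of $k$ satisfies $H_{22}[y]\geq0$, so $H_{22}y=0$
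and hence $H_{12}y=0$.

\subsection{Existing Proofs}
For $M,N\in\Sym^{q+r}$, a matrix S-lemma states that the implication
\begin{equation}\label{eq:impl}
  J^\top NJ\succeq0\ \Rightarrow\ J^\top MJ\succ0
\end{equation}
holds for all graph matrices $J$ if and only if
\begin{equation}\label{eq:mult}
  M-\alpha N\succeq\diag(\beta I_q,0)
\end{equation}
for some $\alpha\geq0$ and $\beta>0$.
This is proved in~\cite[Cor.~4.13]{vW23} for $N\in\Pi_{q,r}$ and
$M_{22}\preceq0$.
The reduction to that case, which verifies the three conditions for
$N\in\Pi_{q,r}$ one by one, is \cite[Lem.~12]{KS24} and \cite[Lem.~3.7]{KS26}.
We use none of these results, but we borrow the following ideas.

Rank-one modifications are used to pass from matrices to vectors
in~\cite[proof of Thm.~7]{vW22}, where a strictly feasible matrix is required.
A reduction to vectors for matrix ellipsoids underlies~\cite[Sec.~4]{vW23}.
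For vectors with zero upper block, our family~\eqref{eq:family} is the ray used
at the start of the proof of~\cite[Lem.~12]{KS24}.
The step added here is the identity~\eqref{eq:identity}, which treats arbitrary
vectors without strict feasibility or convexity.

The observation that unbounded directions lie in $\ker M$ and can be split off
before using compactness appears in~\cite[proof of Thm.~13]{vW22}.
The maximization in Lemma~\ref{lem:mult} reproves the classical strict S-lemma
(see~\cite{PT07}), for which we claim no novelty.
Finally, Theorem~\ref{thm:set} is a variant of \cite[Lem.~3.4]{KS26} and
\cite[Thm.~3.4]{vW23}.
We prove it by the extension argument behind Douglas' lemma~\cite{Dou66},
instead of parameterizing the noise set.

\section{MAIN RESULT}\label{sec:main}
\subsection{Problem Formulation}
The data consists of states $X_-\in\R^{n\times T}$, inputs
$U_-\in\R^{m\times T}$, and successor states $X_+\in\R^{n\times T}$, stacked as
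$\bX\coloneqq[X_+^\top\ {-X_-^\top}\ {-U_-^\top}]^\top$.
The perturbation of $\bX$ is $E\hDel$, where $E\in\R^{(2n+m)\times p}$ is known
and the unknown $\hDel\in\R^{p\times T}$ obeys
\begin{equation}\label{eq:noise}
  \col{I_p}{\hDel^\top}^\top\hPhi\col{I_p}{\hDel^\top}\succeq0
\end{equation}
for a known $\hPhi\in\Sym^{p+T}$.
We identify a system $(A,B)$ with the graph matrix $J=[I_n\ A\ B]^\top$.
The \emph{admissible system set} $\Sigma$ consists of all $J$ for which the
data equation
\begin{equation}\label{eq:data}
  J^\top\bX=J^\top E\hDel
\end{equation}
holds with some $\hDel$ satisfying~\eqref{eq:noise}.

\begin{assumption}\label{asp}
  $\hPhi\in\Pi_{p,T}$, and $\Sigma$ is nonempty.
\end{assumption}

In the setting of~\cite{KS24}, $\Sigma$ is nonempty because it contains the
system that generated the data.

\begin{definition}
  The data is \emph{informative for quadratic stabilization} if some
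  $P\succ0$ and $K\in\R^{m\times n}$ satisfy
  \begin{equation}\label{eq:lyap}
    P-(A+BK)P(A+BK)^\top\succ0
  \end{equation}
  for every system in $\Sigma$.
\end{definition}

In the control problem, the matrix $N$ is
\begin{equation}\label{eq:N}
  N\coloneqq C^\top\hPhi C,\qquad C\coloneqq[E\ \bX]^\top.
\end{equation}
With $E_0\coloneqq[I_n\ 0]^\top\in\R^{(2n+m)\times n}$, the structural
condition of~\cite{KS24} reads
\begin{equation}\label{eq:struct}
  \hPhi_{22}\prec0\quad\text{or}\quad\im E_0\subseteq\im E.
\end{equation}

\subsection{QMI Characterization of the Admissible Systems}
We first eliminate $\hDel$ from the description of $\Sigma$.
The following statement contains~\cite[Thm.~9]{KS24}.

\begin{theorem}\label{thm:set}
  Let $\hPhi\in\Pi_{p,T}$, and let $N$ be given by~\eqref{eq:N}.
  A system $J$ belongs to $\Sigma$ if and only if $J^\top NJ\succeq0$ and
  \begin{equation}\label{eq:ker}
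    \ker E^\top J\subseteq\ker\bX^\top J.
  \end{equation}
  Under~\eqref{eq:struct}, the inclusion~\eqref{eq:ker} follows from
  $J^\top NJ\succeq0$.
\end{theorem}
\begin{proof}
  Put $F\coloneqq E^\top J$ and $Y\coloneqq\bX^\top J$.
  These are the two blocks of $CJ$, and \eqref{eq:data} reads $Y=\hDel^\top F$.
  If $J\in\Sigma$, this equation gives~\eqref{eq:ker}, and
  multiplying~\eqref{eq:noise} by $F^\top$ and $F$ gives $J^\top NJ\succeq0$.

  For the converse, put $\Theta\coloneqq\hPhi|\hPhi_{22}$ and
  $D\coloneqq-\hPhi_{22}^\dagger\hPhi_{21}$.
  The kernel condition in~\eqref{eq:concave} yields
  \[
    \hPhi\col{I_p}{D}=\col{\Theta}{0}.
  \]
  Since $\Theta\succeq0$, we have $\im F^\top\Theta=\im F^\top\Theta F$, and
  so $\im F+\ker F^\top\Theta=\R^p$.
  Choose a complement $\mathcal{G}$ of $\im F$ that is contained in
  $\ker F^\top\Theta$, and define $\hDel$ by
  \[
    \hDel^\top(F\xi+g)\coloneqq Y\xi+Dg,\qquad \xi\in\R^n,\ g\in\mathcal{G}.
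  \]
  This is well defined by~\eqref{eq:ker}, and $\hDel^\top F=Y$.
  The quadratic form of the matrix in~\eqref{eq:noise}, evaluated at $F\xi+g$,
  equals
  \[
    \hPhi\left[CJ\xi+\col{I_p}{D}g\right]
    =N[J\xi]+2\xi^\top F^\top\Theta g+\Theta[g].
  \]
  The middle term is zero and the others are nonnegative, so $J\in\Sigma$.

  For the last claim, let $J^\top NJ\succeq0$ and $F\xi=0$.
  If $\hPhi_{22}\prec0$, then $0\leq N[J\xi]=\hPhi_{22}[Y\xi]$ gives $Y\xi=0$.
  If $\im E_0\subseteq\im E$, then $\xi=E_0^\top J\xi=0$.
\end{proof}

\subsection{Data Informativity under Data Perturbation}
Next we prove the extended matrix S-lemma~\cite[Thm.~11]{KS24}, in which $N$ is
a general symmetric matrix.

\begin{theorem}\label{thm:slem}
  Let $M,N\in\Sym^{q+r}$ with $M_{22}\preceq0$ and
  $\ker M_{22}\subseteq\ker M_{12}$, and suppose that some graph matrix $J_0$
  satisfies $J_0^\top NJ_0\succeq0$.
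  Then \eqref{eq:impl} holds for all graph matrices if and only if
  \eqref{eq:mult} holds for some $\alpha\geq0$ and $\beta>0$.
  If $M_{22}\neq0$, one can take $\alpha>0$.
\end{theorem}

The proof passes through the following property of vectors $v\in\R^{q+r}$,
where $x$ denotes the upper block of $v$:
\begin{equation}\label{eq:vector}
  M[v]\leq0\leq N[v]\ \Rightarrow\ x=0\ \text{ and }\ Mv=0.
\end{equation}

\begin{lemma}\label{lem:rankone}
  Under the hypotheses of Theorem~\ref{thm:slem}, if \eqref{eq:impl} holds for
  all graph matrices, then \eqref{eq:vector} holds for all $v$.
\end{lemma}
\begin{proof}
  Let $M[v]\leq0\leq N[v]$.
  Put $k\coloneqq v-J_0x$ and $h\coloneqq J_0^\top Nv$.
  Let $c\coloneqq h$ if $h\neq0$, and let $c\in\R^q$ be any nonzero vector
  otherwise.
  Since $k$ has zero upper block,
  \begin{equation}\label{eq:family}
    J_s\coloneqq J_0+s\,kc^\top
  \end{equation}
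  is a graph matrix for every $s\in\R$.
  For $\xi\in\R^q$, put $\sigma\coloneqq s\,c^\top\xi$ and
  $\eta\coloneqq\xi-\sigma x$.
  Then $J_s\xi=J_0\eta+\sigma v$, and hence
  \begin{equation}\label{eq:identity}
    \begin{split}
      N[J_s\xi]={}&N[J_0\eta]+\sigma^2N[v]\\
      &+2s(1-s\,h^\top x)(h^\top\xi)^2,
    \end{split}
  \end{equation}
  where the last term is the cross term $2\sigma h^\top\eta$.
  If $s\geq0$ and $s\,h^\top x\leq1$, all three terms are nonnegative.
  For these $s$ we obtain $J_s^\top NJ_s\succeq0$, and so
  $J_s^\top MJ_s\succ0$ by~\eqref{eq:impl}.

  If $h^\top x>0$, then $s=1/(h^\top x)$ gives $J_sx=v$ with $x\neq0$, which
  contradicts $M[v]\leq0$.
  Thus $h^\top x\leq0$, and every $s\geq0$ is allowed.
  Letting $s\to\infty$ in
  \[
    0<M[J_sc]=M\bigl[J_0c+s\norm{c}^2k\bigr]
  \]
  shows that $M[k]\geq0$, so $Mk=0$ by~\eqref{eq:vertical}.
  Therefore $M[J_0x]=M[v]\leq0$.
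  As $J_0^\top MJ_0\succ0$, we get $x=0$ and $Mv=Mk=0$.
\end{proof}

\begin{lemma}\label{lem:mult}
  Let $M,N\in\Sym^{q+r}$.
  If $M$ has a negative eigenvalue and \eqref{eq:vector} holds for all $v$,
  then \eqref{eq:mult} holds for some $\alpha>0$ and $\beta>0$.
\end{lemma}
\begin{proof}
  Let $\mathcal{K}\coloneqq\{v\mid M[v]\leq0\leq N[v]\}$, so that
  $\mathcal{K}\subseteq\ker M$.
  Take $v\in\mathcal{K}$ and any $z$ with $M[z]<0$.
  For every $t\in\R$ we have $M[z+tv]=M[z]<0$.
  Hence $z+tv\notin\mathcal{K}$, which means
  \[
    N[z]+2t\,z^\top Nv+t^2N[v]<0.
  \]
  As $N[v]\geq0$, this forces $z^\top Nv=0$.
  These vectors $z$ form a nonempty open set, so $Nv=0$.
  Thus $\mathcal{K}=\ker M\cap\ker N$.

  Let $\mathcal{S}$ be the unit sphere of $\mathcal{K}^\perp$.
  On the compact, possibly empty, set $\{u\in\mathcal{S}\mid N[u]\geq0\}$ we
  have $M[u]>0$, so we can fix $\beta>0$ with $M[u]>\beta$ there.
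  Then $N[u]<0$ on the compact set
  $\mathcal{C}\coloneqq\{u\in\mathcal{S}\mid M[u]\leq\beta\}$.
  This set contains a unit eigenvector of $M$ with negative eigenvalue, so
  \[
    \alpha\coloneqq\max_{u\in\mathcal{C}}\frac{M[u]-\beta}{N[u]}
  \]
  is positive and is attained at some $w$ with $M[w]<\beta$.
  Put $H\coloneqq M-\alpha N-\beta I_{q+r}$.
  Then $H[w]=0$, and $H[u]\geq0$ on $\mathcal{C}$.
  By homogeneity, $H[u]\geq0$ on
  $\{u\in\mathcal{K}^\perp\mid M[u]<\beta\norm{u}^2\}$, which is a
  neighborhood of $w$ in $\mathcal{K}^\perp$.
  For any $u\in\mathcal{K}^\perp$ and small $\epsilon>0$, it follows that
  \[
    2\epsilon^2H[u]=H[w+\epsilon u]+H[w-\epsilon u]\geq0.
  \]

  Now let $v\in\R^{q+r}$ have upper block $x$, and let $u$ be its orthogonal
  projection onto $\mathcal{K}^\perp$.
  Since $v-u\in\mathcal{K}$, the upper block of $u$ is also $x$
  by~\eqref{eq:vector}, and
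  \[
    (M-\alpha N)[v]=(M-\alpha N)[u]\geq\beta\norm{u}^2\geq\beta\norm{x}^2.
  \]
  This is~\eqref{eq:mult}.
\end{proof}

The two lemmas give Theorem~\ref{thm:slem} as follows.

\begin{proof}
  From~\eqref{eq:mult} we get $J^\top MJ\succeq\alpha J^\top NJ+\beta I_q$,
  which gives~\eqref{eq:impl}.
  Conversely, assume~\eqref{eq:impl}.
  If $M_{22}\neq0$, then $M$ has a negative eigenvalue, and
  Lemmas~\ref{lem:rankone} and~\ref{lem:mult} apply.
  If $M_{22}=0$, then $M=\diag(M_{11},0)$ with $M_{11}=J_0^\top MJ_0\succ0$,
  and \eqref{eq:mult} holds with $\alpha=0$ and small $\beta$.
\end{proof}

We arrive at the main theorem~\cite[Thm.~13]{KS24}.

\begin{theorem}\label{thm:main}
  Let Assumption~\ref{asp} hold, and let $N$ be given by~\eqref{eq:N}.
  If $P\succ0$, $L\in\R^{m\times n}$, and $\beta>0$ satisfy
  \begin{equation}\label{eq:lmi}
    \begin{bmatrix}
      P-\beta I_n&0&0&0\\
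      0&-P&-L^\top&0\\
      0&-L&0&L\\
      0&0&L^\top&P
    \end{bmatrix}
    -\begin{bmatrix}N&0\\0&0\end{bmatrix}\succeq0,
  \end{equation}
  then the data is informative for quadratic stabilization, and $K=LP^{-1}$
  stabilizes every system in $\Sigma$.
  Conversely, if \eqref{eq:struct} holds and the data is informative for
  quadratic stabilization, then such $P$, $L$, and $\beta$ exist.
\end{theorem}
\begin{proof}
  For $P\succ0$ and $L=KP$, put
  \begin{equation}\label{eq:M}
    M\coloneqq\diag\left(P,\ -\col{I_n}{K}P\col{I_n}{K}^\top\right).
  \end{equation}
  Then $M_{12}=0$, $M_{22}\preceq0$, $M_{22}\neq0$, and \eqref{eq:lyap} reads
  $J^\top MJ\succ0$.
  Taking the Schur complement of the last diagonal block shows that
  \eqref{eq:lmi} is equivalent to
  \[
    M-N\succeq\diag(\beta I_n,0).
  \]
  If this holds, Theorem~\ref{thm:set} gives
  $J^\top MJ\succeq J^\top NJ+\beta I_n\succ0$ for all $J\in\Sigma$, which
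  proves the first claim.

  Conversely, let $P$ and $K$ satisfy~\eqref{eq:lyap} on $\Sigma$.
  Under~\eqref{eq:struct}, Theorem~\ref{thm:set} identifies the nonempty set
  $\Sigma$ with the solution set of $J^\top NJ\succeq0$.
  Theorem~\ref{thm:slem} then gives~\eqref{eq:mult} with $\alpha,\beta>0$.
  Since $M$ is linear in $P$ for fixed $K$, the triple
  $(P/\alpha,\,KP/\alpha,\,\beta/\alpha)$ solves~\eqref{eq:lmi}.
\end{proof}

\subsection{A Weaker Structural Condition}
The proof of the main theorem is now complete.
Because Lemma~\ref{lem:rankone} tests only the systems $J_s$, the argument also
applies in cases where $\Sigma$ is smaller than the solution set of the QMI.

\begin{proposition}\label{prop:weak}
  Under Assumption~\ref{asp}, the converse in Theorem~\ref{thm:main} remains
  true if \eqref{eq:struct} is replaced by the condition that
  $[I_n\ A\ B]E\neq0$ for some system in $\Sigma$.
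\end{proposition}
\begin{proof}
  Let $P$ and $K$ satisfy~\eqref{eq:lyap} on $\Sigma$, and define $M$
  by~\eqref{eq:M}.
  By Lemma~\ref{lem:mult} and the scaling above, it suffices to
  prove~\eqref{eq:vector}.
  We follow the proof of Lemma~\ref{lem:rankone} with $J_0\in\Sigma$ such that
  $J_0^\top E\neq0$.
  That proof uses~\eqref{eq:impl} only for $J_0$ and for matrices $J_s$ with
  $s\geq0$ and $s\,h^\top x\leq1$.
  When $h=0$, large $s$ suffice and $c\neq0$ is ours to choose.
  It is enough to show that these $J_s$ lie in $\Sigma$.

  They satisfy the QMI, so by Theorem~\ref{thm:set} only~\eqref{eq:ker}
  remains.
  Let $E^\top J_s\xi=0$.
  We show that $\sigma=0$.
  Then $J_s\xi=J_0\xi$, and \eqref{eq:ker} for $J_0$ gives
  $\bX^\top J_s\xi=0$.

  Suppose that $h\neq0$.
  The vector $CJ_s\xi\in\R^{p+T}$ has zero upper block, and
  $\hPhi[CJ_s\xi]=N[J_s\xi]\geq0$.
  Applying~\eqref{eq:vertical} to $\hPhi$ gives $NJ_s\xi=0$.
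  Hence the three nonnegative terms in~\eqref{eq:identity} vanish.
  As $J_0^\top NJ_0\succeq0$, it follows that $J_0^\top NJ_0\eta=0$.
  Therefore $0=J_0^\top NJ_s\xi=\sigma h$, and $\sigma=0$.

  Suppose that $h=0$, and choose $g\in\R^p$ with
  $c\coloneqq J_0^\top Eg\neq0$.
  Then
  \[
    E^\top J_s=(I_p+s\,E^\top kg^\top)E^\top J_0.
  \]
  The first factor has determinant $1+s\,g^\top E^\top k$, which is nonzero
  for large $s$.
  For such $s$ we get $E^\top J_0\xi=0$, so
  $\sigma=s\,g^\top E^\top J_0\xi=0$.
\end{proof}

The new condition holds if $\im E_0\subseteq\im E$, and also if
$\{0\}\neq\im E\subseteq\im E_0$.
The latter case includes the example given after~\cite[Thm.~3.5]{KS26} as a
possible source of conservatism, in which $E$ is the first unit vector and
$\hPhi_{22}$ is singular.
For quadratic stabilization, the LMI is therefore exact in that example.

Some condition is needed for the converse.
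Take $n=m=1$, $E=0$, $\hPhi=0$, $X_-=[1\ 0]$, $U_-=[0\ 1]$, and $X_+=[0\ 0]$.
The only admissible system is $(A,B)=(0,0)$, so the data is informative.
However, $N=0$, and the block $-P$ makes~\eqref{eq:lmi} infeasible.

\section{CONCLUSION AND FUTURE WORK}\label{sec:conclusion}
We have reproved the informativity theorem of~\cite{KS24}, under its original
hypotheses, from an extension of a linear map, a rank-one identity, and one
maximization.
The same identity shows that, under Assumption~\ref{asp}, the LMI is necessary
whenever the perturbation enters the data equation of some admissible system.
A natural next question is whether the performance and output-feedback results
of~\cite{KS26} also hold under this condition.

\end{document}
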